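# Detecting Causal States in Discrete Sequences: A Phase Transition at Half the Maximal Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to tell an unknown process with at most $n$ causal states from uniform noise, in the worst case, over a fixed alphabet, as $n\to\infty$. Let the entropy rate be at most a fixed fraction $h\in(0,1)$ of its maximum. For sample sizes $N=o(n\log n)$ with $n/N\to\rho<1$, the best possible excess of power over size tends to $\max\{0,\,1-2h/(1-\rho)\}$. A simple test for repeated words attains this limit. Thus, when $h<1/2$, detection begins at exactly $n/(1-2h)$ symbols, to first order. When $h\ge1/2$, it takes order $n\log n$ symbols. Prediction under logarithmic loss has no such transition, and takes order $n\log n$ symbols for every such $h$. The lower bounds hold for all procedures, whatever their running time.

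## 1 Introduction

A method that builds a predictor from a discrete sequence must first decide whether there is anything to predict. The CSSR algorithm of Shalizi and Shalizi [1] makes this decision explicitly: it begins with one state, and creates others only when a test rejects the current model. They state convergence guarantees for a fixed process as the sample grows, and discuss data requirements through the length of the histories that must be counted. This leaves open how early *any* test could justify the first split when the process has many causal states.

In this paper we answer that question with uniform noise as the null hypothesis. The answer changes order when the entropy rate crosses half its maximum. Below that point we find the exact first-order threshold, the limiting optimal power on its scale, and a fast test that attains both. Above it we construct processes, satisfying the hypotheses of [1], that imitate noise for order $n\log n$ symbols. For comparison, variable-length Markov models (VLMMs) with $n$ contexts can be detected from $O(n)$ symbols at every fixed entropy rate below the maximum.

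## 2 Optimal Tests for Causal Structure

Fix an alphabet of size $k\ge2$. Logarithms are to base $k$, so the uniform i.i.d. process $U$ has entropy rate 1. Distances between distributions are in total variation, normalized to lie in $[0,1]$.

A *machine* has finitely many states. In state $s$ it emits the symbol $a$ with probability $p(a|s)$, then moves to a state determined by $s$ and $a$. The *causal states* of a process are the classes of pasts that give the same distribution for the future [2]. When there are finitely many, they form a machine [1, Sec. 2].

Let $\mathcal C(n,h)$ be the class of processes with entropy rate at most $h$ and the following properties, which imply the three hypotheses of [1, Sec. 4].

1. The process is stationary and ergodic.
2. It has at most $n$ causal states.
3. For each causal state, some finite word of positive probability always leaves the process in that state.

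A test, possibly randomized, sees $X_1,\dots,X_N$ and decides whether to reject $U$. The best worst-case *advantage* is

$$
D(n,h,N)=\sup_{\text{tests}}\ \inf_{P\in\mathcal C(n,h)}\big[P(\text{reject})-U(\text{reject})\big].
$$

It is nonnegative and nondecreasing in $N$. In the following theorems, $k$ and $h\in(0,1)$ are fixed and $n\to\infty$.

**Theorem 1.** *Suppose $N=o(n\log n)$ and $n/N\to\rho\in[0,\infty]$. If $\rho\ge1$, then $D(n,h,N)\to0$. If $\rho<1$, then*

$$
D(n,h,N)\ \longrightarrow\ \max\Big\{0,\ 1-\frac{2h}{1-\rho}\Big\}.\tag{1}
$$

*The limit is attained by a test that depends on neither $n$ nor $h$.*

**Theorem 2.** *(a) If $h>1/2$, there is $c>0$ such that $D(n,h,N)\to0$ for $N\le cn\log n$. (b) For every $h$, there is $C$ such that $\liminf D(n,h,N)>0$ for $N\ge Cn\log n$.*

So for $h<1/2$ the advantage becomes positive at $N\sim n/(1-2h)$. For $h\ge1/2$, including the critical value, it vanishes for every $N=o(n\log n)$.

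The threshold solves $N=n+2hN$. In effect, each state lets a machine imitate noise for one more symbol, and each symbol's worth of entropy lets it do so for two.

A predictor $\widehat P$ has *loss* $\mathbb E[-\log\widehat P(X_{N+1}|X_1^N)]$. Uniform guessing has loss 1, and the true causal state machine has loss at most $h$.

**Theorem 3.** *If $N=o(n\log n)$, every predictor has worst-case loss at least $1-o(1)$ on $\mathcal C(n,h)$. If $N/(n\log n)\to\infty$, some predictor has worst-case loss at most $h+o(1)$.*

Below half entropy, then, structure can be detected long before it can be used. At or above half entropy, the two tasks need the same order of data.

## 3 The Repeated-Word Test

Put $\ell=\lceil\log N+2\log\log N\rceil$. The test rejects $U$ if either of the following holds, with overlapping occurrences allowed.

- Some word of length $2\ell$ occurs at two different positions.
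- Some word of length $\ell$ occurs at two different positions at most $2\ell$ apart.

Under $U$, the words of length $j$ at two given positions agree with probability $k^{-j}$, whether or not they overlap. The size of the test is therefore at most $N^2k^{-2\ell}+2\ell Nk^{-\ell}$, which tends to 0.

For a machine with states $S_t$, define the *cost* $c_t=-\log p(X_t|S_{t-1})\ge0$, and let $Z_N=c_1+\dots+c_N$. For a causal state machine, $\mathbb E c_t$ is the entropy rate. We show that a machine can pass the test only by incurring a large cost.

**Lemma 1.** *There are $\varepsilon_N\to0$, depending only on $k$, such that every machine with at most $n\le N$ states satisfies*

$$
P\big(\text{the test accepts, and } Z_N<\tfrac12(N-n)-\varepsilon_NN\big)\le\varepsilon_N .
$$

*Proof.* Set

$$
\gamma=\frac{\log N-3\log\log N}{2\ell},\qquad q=k^{-2\gamma\ell}=\frac{(\log N)^3}{N},
$$

so that $\gamma\to1/2$. Consider the times $0,\dots,N-2\ell$. For such a time $s$, let $s^+$ be the next time in this range at which the state is $S_s$. At most $n$ times have no such successor. For the others, put $d(s)=\min\{s^+-s,\,2\ell\}$, and call $s$ *cheap* if

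$$
c_{s+1}+\dots+c_{s+d(s)}\le\gamma\,d(s).
$$

If $s$ is cheap, call $t=s^+$ a *chance*. Whether $t$ is a chance is determined by the trajectory up to time $t$. Distinct cheap times give distinct chances.

At a chance $t=s^+$, the next $2\ell$ symbols cause rejection with conditional probability at least $q$. There are two cases.

- If $t-s\ge2\ell$, the word $X_{s+1}^{s+2\ell}$ has already been seen. It has probability at least $k^{-2\gamma\ell}$ from the state $S_t=S_s$, and emitting it triggers the first rule.
- If $d=t-s<2\ell$, the word $X_{s+1}^t$ leads from $S_t$ back to $S_t$, and has probability at least $k^{-\gamma d}$. Emitting it $\lceil\ell/d\rceil$ more times takes at most $2\ell$ steps, and so has probability at least $q$. This makes $X_{t+1}^{t+\ell}=X_{s+1}^{s+\ell}$, which triggers the second rule.

Select the first chance, then the first chance at least $2\ell$ steps later, and so on. These are stopping times, and the outcome of each is settled by the next. If there are at least $N/\log N$ chances, at least $N/(2\ell\log N)$ are selected. The probability that this happens and the test still accepts is at most

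$$
(1-q)^{N/(2\ell\log N)}\le\exp\!\big(-(\log N)^2/(2\ell)\big)\to0 .
$$

Suppose instead that there are fewer than $N/\log N$ chances. Then at least $N-2\ell-n-N/\log N$ times have a successor and are not cheap. Cover these times by intervals $[s,s+d(s))$, always starting at the earliest one not yet covered. The intervals are disjoint, and each contributes more than $\gamma d(s)$ to $Z_N$. Hence

$$
Z_N\ge\gamma\,(N-2\ell-n-N/\log N)=\tfrac12(N-n)-o(N),
$$

uniformly in $n\le N$. ∎

On $\mathcal C(n,h)$ we have $\mathbb EZ_N\le hN$. If $n/N\to\rho<1$, Lemma 1 and Markov's inequality bound the probability of acceptance by $2h/(1-\rho)+o(1)$. So $\liminf D$ is at least the value in (1).

For processes with $Z_N/N\le h+o(1)$ in probability, Lemma 1 gives more. The power then tends to 1 as soon as $\rho<1-2h$.

### 3.1 Time Complexity and History Length

Like CSSR, the test can use a parse tree built in one pass. We grow the tree to depth $2\ell$, and store the most recent position at each node of depth $\ell$. This takes $O(N\log N)$ operations.

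The depth suggests an interpretation of the critical value. Following Marton and Shields [3], Shalizi and Shalizi limit the usable history length to about $(\log N)/h$. Accidental repeats in noise reach length about $2\log N$. The first length exceeds the second exactly when $h<1/2$.

## 4 Undetectable Processes

To bound $D$ from above, we choose a process in $\mathcal C(n,h)$ at random. Then $D$ is at most the distance from uniform of the law of $X_1^N$, averaged over that choice.

Call a machine *plain* if it is strongly connected and each of its states is either *free* or *forced*. A free state emits a uniform symbol, and a forced state emits one fixed symbol. The entropy rate of a plain machine is the long-run fraction of time it spends in free states.

**Lemma 2.** *The stationary process of a plain machine with at most $n$ states has properties 1–3.*

*Proof.* This is the usual argument for Fischer covers [4, Sec. 3.3]. Strong connectivity gives ergodicity. In a plain machine, the set of words that a state can emit determines their probabilities. We may therefore merge states that can emit the same words.

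Choose a word $u$ of positive probability with the fewest possible final states. If it had two, some word $v$ would be possible from just one of those two, and $uv$ would have fewer final states. So $u$ determines the state, and its extensions reach every state. Almost every past contains $u$, so the state is a function of the past. The merged states have distinct futures, and hence are the causal states. ∎

### 4.1 Random Ciphers

Take $W$ *values*, $A$ *letters* and $K$ *layers*. For each layer $t$ and letter $a$, let $\sigma_{t,a}$ be an independent uniform permutation of the values. The resulting *cipher* is

$$
f(v,w)=\sigma_{K,w_K}\circ\dots\circ\sigma_{1,w_1}(v),\qquad v\in[W],\ w\in[A]^K .
$$

The next lemma is the core of the construction. It allows a number of samples proportional to the size $KAW$ of the cipher, although $w$ need be only slightly longer than $v$.

**Lemma 3.** *Fix $K\ge4$, and let $W=A^{K-3}$ and $m\le AW/16$. Let $(v_i,w_i)$, $i\le m$, be independent and uniform, and independent of $f$. As $A\to\infty$, the joint law of the $m$ triples $(v_i,w_i,f(v_i,w_i))$ is within $o(1)$ of uniform.*

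*Proof.* Let $v_1',\dots,v_m'$ be further independent uniform values. The triples $(v_i,w_i,f(v_i',w_i))$ are exactly uniform, because $f(\cdot,w)$ is a permutation. We pass to them by replacing $v_i$ with $v_i'$ inside $f$, one index at a time. It suffices to show that each replacement moves the law by $o(1/(AW))$.

Fix $i$, and condition on all the $v_j$, $v_j'$ and $w_j$. We may assume $v_i\ne v_i'$. Let $p_t\ne p_t'$ be the values reached from $v_i$ and $v_i'$ after the first $t$ letters of $w_i$. Each other sample $j$ has just one trajectory, starting at $v_j'$ if $j<i$ and at $v_j$ if $j>i$.

For $1\le t<K$, form a bipartite multigraph $\Gamma_t$ with a copy of the letters on each side. Every sample $j\ne i$ whose value after layer $t$ lies in $\{p_t,p_t'\}$ contributes an edge, from the left vertex $w_{j,t}$ to the right vertex $w_{j,t+1}$. Call $t$ *open* if the left vertex $w_{i,t}$ and the right vertex $w_{i,t+1}$ lie in different components.

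*An involution on ciphers.* Suppose some $t$ is open, and take the first. Let $F$ be the component of the right vertex $w_{i,t+1}$, and let $\tau$ transpose $p_t$ and $p_t'$. Make the replacements

$$
\sigma_{t,a}\mapsto\tau\circ\sigma_{t,a}\quad\text{for left vertices }a\in F,
$$

$$
\sigma_{t+1,a}\mapsto\sigma_{t+1,a}\circ\tau\quad\text{for right vertices }a\in F .
$$

A sample $j\ne i$ that contributes no edge is unaffected. One that contributes an edge has both endpoints in $F$ or neither, so $\tau$ is applied to it twice or not at all. Its trajectory can change only at time $t$, and only within $\{p_t,p_t'\}$.

For sample $i$, the right vertex is in $F$ and the left vertex is not. Its two trajectories are therefore exchanged from time $t+1$ onward.

Consequently every set $\{p_u,p_u'\}$ and every graph $\Gamma_u$ is unchanged. Repeating the operation selects the same $t$, $F$ and $\tau$, and restores the original cipher. We have an involution on the ciphers that have an open $t$. It exchanges $f(v_i,w_i)$ with $f(v_i',w_i)$, and preserves the outputs of all other samples.

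All ciphers are equally likely. So, after averaging over the inputs, the replacement moves the law by at most the probability that $v_i\ne v_i'$ and no $t$ is open.

*Components are small.* Condition on $f$ and on $(v_i,v_i',w_i)$. For each $j\ne i$, the value after layer $t$ is uniform and independent of $w_j$. So the other samples contribute edges independently, each giving any specified edge with probability $2/(WA^2)$.

A component with more than $s$ vertices contains a tree with $s$ edges through any one of its vertices. There are at most $(4A)^s$ such trees through a given vertex of the complete bipartite graph: at most $4^s$ rooted shapes, and $A^s$ labelings. Each is present with probability at most $(2m/(WA^2))^s$. Hence the component of the left vertex $w_{i,t}$ has more than $s$ vertices with probability at most

$$
\big(8m/(AW)\big)^s\le2^{-s}.
$$

*Some $t$ is open.* Let $E_t$ be the event that this component has at most $s$ vertices and contains the right vertex $w_{i,t+1}$. Condition on $f$, the other samples, $v_i$, $v_i'$ and $w_{i,1},\dots,w_{i,t}$. These determine the component and the events $E_1,\dots,E_{t-1}$, while $w_{i,t+1}$ remains uniform. So $E_t$ has conditional probability at most $s/A$. The probability that no $t$ is open is therefore at most

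$$
(s/A)^{K-1}+K2^{-s}.
$$

Take $s=\lceil2\log_2(AW)\rceil$ and multiply by $AW=A^{K-2}$. The result is at most $s^{K-1}/A+K/(AW)$, which tends to 0. ∎

### 4.2 Relays

Let $A=k^r$ and $W=k^b$, so that letters and values are words of lengths $r$ and $b$. Choose independent ciphers $f_1,\dots,f_J$ once and for all. A *relay* repeatedly emits blocks

$$
y_0\,w_1\,y_1\,w_2\,y_2\cdots w_J\,y_J,\qquad y_j=f_j(y_{j-1},w_j).
$$

In every block, $y_0$ and the $w_j$ are fresh free symbols, and $y_1,\dots,y_J$ are forced. The block length is $B=b+J(Kr+b)$.

A plain machine does this by remembering the current value and its position in the block. Emitting $y_0$ takes at most $W$ states. Each letter takes at most $AW$ states, to hold the value and the part of the letter emitted so far. Each forced $y_j$ takes $bW$ states. At the end of the block the machine returns to its initial state. If $b=O(r)$ and $r$ is large, the number of states is at most

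$$
W+JKAW+JbW\le2JKAW.\tag{2}
$$

**Lemma 4.** *For every $\delta>0$ there is $c>0$ such that, for all large $n$, some random relay with at most $n$ states has the following properties.*

- *Its block length satisfies $\delta^{-1}\log n\le B\le c^{-1}\log n$.*
- *At most $(1/2+\delta)B$ symbols in a block are free.*
- *The law of $\lfloor cn\rfloor$ blocks, averaged over the ciphers, is within $o(1)$ of uniform.*

*Proof.* Take $b=(K-3)r$. The fraction of free symbols is at most $1/J+K/(2K-3)$. Fix $J\ge2/\delta$, and fix $K\ge4$ large enough to make this at most $1/2+\delta$.

Take the largest $r$ with $2JKk^{(K-2)r}\le n$. Then $AW=\Theta(n)$ and $(K-2)r=\log n-O(1)$. This gives the bounds on $B$.

Let $m=\lfloor AW/16\rfloor$. The averaged law of $m$ blocks has density $L_1\cdots L_J$ with respect to $U$. Here $L_j$ is the density of the law in Lemma 3, evaluated at the $m$ triples $(y_{j-1},w_j,y_j)$. For each fixed $j$, these triples are independent and uniform under $U$. So Lemma 3 gives $\mathbb E_U(1-L_j)_+=o(1)$, and the distance from uniform is

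$$
\mathbb E_U\Big(1-\prod_jL_j\Big)_+\le\sum_j\mathbb E_U(1-L_j)_+=o(1).\qquad∎
$$

*Proof of Theorem 2(a).* Apply Lemma 4 with $\delta=h-1/2$. By Lemma 2, every such relay generates a process in $\mathcal C(n,h)$. A stationary sample of length $N\le(\lfloor cn\rfloor-1)B$ is a window, at an independent random offset, in $\lfloor cn\rfloor$ blocks. Its averaged law is therefore within $o(1)$ of uniform. ∎

### 4.3 Lowering the Entropy

We now show that $\limsup D$ is at most the value in (1). Let $N=o(n\log n)$ and $n/N\to\rho<1$, and fix $g>(1-\rho)/2$. We first construct an undetectable plain machine with entropy rate at most $g$. Throughout, $\delta>0$ is a sufficiently small constant.

Append to each relay block a *ticket* of $z=\lceil10\log n\rceil$ free symbols, read as an integer. With $O(\log n)$ states, a machine can test whether the ticket is zero and whether it exceeds a given threshold. It can therefore branch with any probability that is a multiple of $k^{-z}$. For a relay from Lemma 4 with a budget of $n^{1-o(1)}$ states, the fraction of free symbols, including tickets, is at most $1/2+12\delta$.

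*The case $\rho=0$.* Use one relay, with tickets and a budget of $\lfloor n/2\rfloor$ states. Its entropy rate is at most $1/2+12\delta\le g$. The sample meets $o(n)$ blocks, so its averaged law is within $o(1)$ of uniform.

*The case $0<\rho<1$.* Now most of the states are spent on a *script*, a string of $R=\lfloor(1-\delta)n\rfloor$ forced symbols. The script is chosen uniformly at random when the machine is built.

Take a relay with a budget of $\lceil n/(\log n)^{2/3}\rceil$ states. Make $G=\lceil(\log n)^{1/3}\rceil$ copies of it, all with the same ciphers. Together the copies use $o(n)$ states. The machine plays the script, passes through the copies in order, and starts again. It stays in each copy until a ticket exceeds a threshold.

Call the passage through all $G$ copies an *interlude*. Its length is $B+z$ times a sum of $G$ independent, identically distributed geometric variables. Choose the threshold so that the mean length is $(1+o(1))M$, where $M=(1+\delta)N-R$. The entropy rate is then at most

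$$
\big(\tfrac12+12\delta\big)\frac{M}{M+R}+o(1)
=\big(\tfrac12+12\delta\big)\Big(1-\rho\,\frac{1-\delta}{1+\delta}\Big)+o(1),
$$

which is less than $g$ for small $\delta$.

The sample can contain a script position twice only if it contains a complete interlude shorter than $N-R=M-\delta N$. By Chebyshev's inequality, a newly begun interlude is this short with probability $O(1/G)$. At most $N/R+1=O(1)$ interludes begin during the sample. So, with probability $1-o(1)$, no script position is repeated.

Condition on the tickets and on the timing of all blocks and scripts. These are independent of the script's contents, the ciphers and the other free symbols. The sample meets $O(n/\log n)$ relay blocks, fewer than Lemma 4 allows. If no script position is repeated, its non-ticket symbols are therefore within $o(1)$ of independent uniform symbols.

Replacing those symbols by fresh uniform ones thus changes the averaged law by $o(1)$. After this replacement, every symbol is uniform given the past. So the averaged law of the sample is within $o(1)$ of $U$.

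*Adding sleep.* If $g\le h$, these machines already show that $D\to0$. Otherwise fix $\theta\in(0,h/g)$, and modify either machine as follows.

When a ticket in the first (or only) relay copy is zero, the machine falls *asleep*. While asleep, it repeatedly emits $\lceil\sqrt n\rceil$ forced zeros followed by a ticket of $\lceil20\log n\rceil$ free symbols. When one of these tickets exceeds a threshold, the machine wakes and resumes where it stopped. This takes $O(\sqrt n)$ more states, so the total is still at most $n$, and the machine is still plain.

The mean time awake between sleeps is at least $n^{10}$ and is $O(n^{11})$. The waking probability can be set to within $n^{-20}$. We can therefore make the stationary probability of being awake $\theta+o(1)$. The entropy rate is then at most $\theta g+o(1)<h$, so the process lies in $\mathcal C(n,h)$.

Deleting the sleeping periods recovers the original machine. Hence, conditional on being awake, the state has the original stationary law. Starting from that law, the probability of falling asleep within $N$ steps is at most $Nk^{-z}=o(1)$. The averaged law of the sample is thus within $o(1)$ of $\theta U+(1-\theta)V$ for some law $V$. It follows that

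$$
D(n,h,N)\le1-\theta+o(1).
$$

Letting $\theta\uparrow h/g$ and $g\downarrow(1-\rho)/2$ gives the upper bound in (1).

Finally, if $\rho\ge1$, increase $N$ until $n/N$ tends to a point of $(\max\{0,1-2h\},1)$. The limit (1) is zero there, and $D$ is monotone in $N$. This completes the proof of Theorem 1. ∎

### 4.4 Unpredictable Processes

*Proof of the first claim of Theorem 3.* Use a relay with $K=1$ and $b=Jr$. Its fraction of free symbols is $2/(J+2)$, which is at most $h$ for a suitable constant $J$. Take $r$ as large as the bound (2) permits with $n$ states, so that $AW=\Theta(n)$ and $B=\Theta(\log n)$. Then $m=\lceil N/B\rceil=o(AW)$.

Reveal the preceding $m$ blocks, and the current block up to the end of $w_j$. Let $u$ be the number of values at which those $m$ blocks exposed the permutation $f_j(\cdot,w_j)$. Then $\mathbb Eu\le m/A=o(W)$.

The value $y_{j-1}$ is uniform, and independent of $w_j$ and the earlier blocks. So, given $u$, it is unexposed with probability $1-u/W$. In that case $y_j$ is conditionally uniform on $W-u$ values. The conditional entropy of $y_j$ is therefore $(1-o(1))b$, and that of the whole block is $(1-o(1))B$.

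The position of $X_{N+1}$ in its block is uniform. Reveal that position, the earlier part of the block, and the preceding $m$ blocks. This can only lower the entropy of $X_{N+1}$. By the chain rule, the averaged process has $H(X_{N+1}|X_1^N)\ge1-o(1)$. No predictor has a smaller average loss. ∎

## 5 Comparison with Previous Methods

### 5.1 Universal Coding

The remaining claims follow from standard ideas: mixing over finite-state models [5], testing by compression [6], and predicting by compression [7]. We give the argument for completeness.

Consider transition tables with $j$ states, all reachable from a designated initial state. Up to relabeling there are at most $j^{kj}/(j-1)!$ of them. So there are at most $n^2e^nn^{(k-1)n}$ with $j\le n$. For each table, predict with Laplace's add-one rule separately in each state. Let $Q$ be the uniform mixture of the resulting laws.

In a state visited $m$ times, Laplace's rule gives the emitted symbols at least $(m+1)^{-(k-1)}$ times their probability under any fixed distribution. By concavity of the logarithm, every machine with at most $n$ states satisfies

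$$
-\log Q(X_1^N)\le Z_N+\Delta_N,\qquad \Delta_N=(k-1)\,n\log(n+N)+O(n).\tag{3}
$$

*Proof of Theorem 2(b).* Fix $g\in(h,1)$, and reject when $Q(X_1^N)\ge k^{-gN}$. At most $k^{gN}$ words are rejected, so the size is at most $k^{-(1-g)N}$. By (3) and Markov's inequality, a process in $\mathcal C(n,h)$ is accepted with probability at most $(h+\Delta_N/N)/g$. This stays bounded away from 1 when $N\ge Cn\log n$ and $C$ is large. ∎

*Proof of the second claim of Theorem 3.* For each $j=0,\dots,N$, feed only the last $j$ symbols to $Q$, and average the $N+1$ resulting predictions. By convexity, stationarity and the chain rule, the loss is at most

$$
\frac{\mathbb E[-\log Q(X_1^{N+1})]}{N+1}\le h+\frac{\Delta_{N+1}}{N+1}=h+o(1).\qquad∎
$$

### 5.2 Variable-Length Markov Models

Shalizi and Shalizi point out that a causal state may contain many suffixes, whereas a VLMM context is a single suffix [1, Sec. 5.1]. Our results give the statistical price of that freedom.

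Consider a VLMM whose context tree is complete and has at most $n$ leaves. There are $2^{O(n)}$ such trees, each of depth less than $n$. The tree and the $n$ symbols preceding the sample determine the contexts throughout the sample. Mixing over these choices gives (3) with

$$
\Delta_N=(k-1)\,n\log(1+N/n)+O(n).
$$

The two proofs above then show that $O(n)$ symbols suffice for detection, at every fixed $h<1$. They also give loss at most $h+o(1)$ whenever $N/n\to\infty$. Passing from contexts to causal states therefore costs at least a logarithmic factor for prediction, and also for detection when $h\ge1/2$.

### 5.3 Other Bounds and Techniques

Data requirements with many states have been studied for entropy-rate estimation [8] and compression [9] of Markov chains, where the states are observed. Han, Jiang and Wu [7] find the order of the minimax prediction risk for hidden Markov models. Over a fixed alphabet, their lower bound assumes that $N$ exceeds a sufficiently large power of the number of states. Wieczyński [10] bounds the word length that identifies a causal state machine when word probabilities are known exactly. These results do not give the limit (1) or locate the transition.

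Several of our ingredients have precedents. Counting coincidences is a standard way to test randomness [6, 11]. Machines that emit a random input followed by a secret function of it appear in the computational hardness proof of Kearns et al. [12]. Replacing the inputs of a cipher one at a time follows Morris, Rogaway and Stegers [13]. The switch in Lemma 3 adapts the Kempe-chain exchange used for graph colorings; see, for example, [14].

## 6 Conclusion

We have found the limiting optimal advantage for detecting a process with $n$ causal states, against uniform noise, at sample sizes $o(n\log n)$. Below half the maximal entropy, detection begins at $n/(1-2h)$ symbols, and searching for repeated words is asymptotically optimal in this range. At or above half, order $n\log n$ symbols are necessary and sufficient. Below these thresholds, the output of any reconstruction algorithm, averaged over our examples, has asymptotically the same law as its output on noise. This includes CSSR, with any history length and test size.

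Two questions remain. (1) Our constants in Theorem 2 do not match, and we do not know how the true constant behaves as $h\downarrow1/2$. (2) CSSR's initial model is i.i.d. with an unknown symbol distribution. Our lower bounds apply to that larger null hypothesis, since it contains $U$, but our optimal test is calibrated to $U$. It would be useful to find the analogue of (1) for biased noise.
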